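\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,mathpazo,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ulim}{\operatorname*{Lim}}
\newcommand{\eps}{\varepsilon}
\newcommand{\property}[1]{\vspace{5pt}\noindent\textbf{#1:}}

\begin{document}

\title{Strategy-proofness without efficiency in division problems with general preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-disposable commodity is divided among $n$ agents whose preferences are continuous and have a unique peak, but need not be single-peaked. We study \emph{strategy-proof} rules, assuming neither \emph{efficiency} nor \emph{non-bossiness}. \emph{Unanimity} forces a residual claimant: whenever there is excess supply, or an excess demand no larger than the smallest peak, one agent bears the entire imbalance and all others receive their peaks. For $n\geq 3$ it does not force a dictator, and there are \emph{strategy-proof} and \emph{unanimous} rules under which $n-1$ agents do not envy one another and are at least as well off as at equal division. If a Borel measurable \emph{strategy-proof} rule instead lets every agent secure equal division, then at topologically generic profiles each agent can attain at most $2^{n^2}$ amounts.
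\end{abstract}

\section{Introduction}

In a division problem, a fixed amount of a commodity, such as a workload, must be shared out in full. When preferences are single-peaked, the uniform rule does this in a way that is efficient, fair, and strategy-proof \citep{sprumont,ching}, and many asymmetric rules are efficient and strategy-proof as well \citep{bjn}.

\cite{ab} argue that thresholds, notches, and economies of scale produce preferences with internal valleys, and they propose to assume only that each agent has a unique best amount. On that domain they show that no efficient and strategy-proof rule makes everyone at least as well off as at equal division. They recover a possibility by means of two concessions. Efficiency is weakened to ``unanimity'', which gives all agents their peaks when the peaks add up to the endowment, and strategy-proofness is weakened to non-obvious manipulability. The ``agreeable'' rules that they characterize, however, depart from equal division only when the peaks of some coalition add up exactly to its share of the endowment.

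This leaves open what strategy-proofness itself permits once efficiency is given up. In voting, the Gibbard--Satterthwaite theorem answers the corresponding question: with three or more alternatives, unanimity already implies dictatorship \citep{gibbard,satterthwaite}. A two-agent division problem is a voting problem, so the same answer applies to it \citep{bp}. With more agents the analogy breaks down. An agent cares about one coordinate of the outcome only, and a rule may be ``bossy'', letting him rearrange the other coordinates at no cost to himself. We address the question for any number of agents with continuous preferences, and we allow bossy rules.

Our main result is that strategy-proofness and unanimity force a \emph{residual claimant} (Theorem \ref{main}). Consider any profile with excess supply, or with an excess demand no larger than the smallest peak. There, exactly one agent absorbs the whole imbalance, no report of his can change what he receives, and all other agents get their peaks. For instance, if everybody wants to work as little as possible, one agent does all the work. The restriction on excess demand cannot be dropped, and it arises only because allotments are nonnegative. When negative allotments are allowed and upper contour sets are bounded, we obtain a complete characterization of the strategy-proof and unanimous rules (Theorem \ref{line}).

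We then drop unanimity and ask for fairness. Suppose that a strategy-proof rule lets every agent secure equal division. If the rule is Borel measurable, then at topologically generic profiles each agent can attain at most $2^{n^2}$ amounts, whatever he reports (Theorem \ref{finite}). Examples show that the bound must grow at least exponentially and that genericity is needed. Equal treatment of equals leaves only the constant rule (Proposition \ref{ete}).

One residual claimant is also enough. We define ``capped'' rules, which are strategy-proof and unanimous, and under which the other $n-1$ agents do not envy one another and are at least as well off as at equal division (Theorem \ref{capped}). For $n\geq3$ these rules have no dictator.

Theorems \ref{main} and \ref{finite} rest on one counting argument. We change the reports of all agents but one in small steps, each of which can move the reporting agent's allotment by essentially one amount only. An alternating sum of feasibility constraints then confines the options of the remaining agent to a bounded number of short intervals. The bound does not depend on the number of steps.

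The closest results for division problems are the maximal domain theorems of \cite{cs}, \cite{mn}, and \cite{ms}. They assume efficiency and symmetry, as does the recent characterization by \cite{chen} for single-peaked preferences under constraints. \cite{ra} study general constraints on finitely many objects, and beyond two agents they assume group strategy-proofness, which excludes bossy rules. Theorem \ref{finite} is in the spirit of the fixed-proportion trading of \cite{bj}, whose many-agent result assumes non-bossiness and anonymity. Residual claimants are familiar from quasi-linear environments \citep{gl}, where \cite{ns} show, by way of affine maximizers, that neutral, budget-balanced, and strategy-proof mechanisms need one. We borrow option sets from \cite{bp}, and alternating sums over a cube of profiles from the literature on budget balance \citep{walker}.

The paper proceeds as follows. Section \ref{prelim} presents the model and Section \ref{tools} the counting argument. Section \ref{negative} contains the two main theorems and Section \ref{positive} the capped rules. Section \ref{further} treats negative allotments, individual endowments, and several commodities. Section \ref{final} concludes.

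\section{Preliminaries}\label{prelim}

A social endowment $\Omega>0$ is to be divided among the agents in $N=\{1,\dots,n\}$, where $n\geq2$. Let $I=[0,\Omega]$. Denote by $\mathcal C$ the set of preferences $R_i$ on $I$ that are represented by a continuous function with a unique maximizer, the \textbf{peak} $t(R_i)$. Strict preference is written $P_i$. Let $\mathcal L\subseteq\mathcal C$ consist of the preferences with a piecewise linear representation that has no flat piece. A domain $\mathcal D$ is \textbf{rich} if $\mathcal L\subseteq\mathcal D\subseteq\mathcal C$. Given a rich domain, a \textbf{rule} is a function $\varphi:\mathcal D^n\to X$, where $X=\{x\in I^n:\sum_j x_j=\Omega\}$.\footnote{\cite{ab} define preferences on $\mathbb R_+$ and allow discontinuities. A rule on their domain induces one on $\mathcal C$ once we fix, for each agent, a peak-preserving extension of each preference. The necessary conditions below therefore constrain their rules too.} We consider the following properties.

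\property{Strategy-proofness} For each $R\in\mathcal D^n$, $i\in N$, and $R_i'\in\mathcal D$, $\varphi_i(R)\mathrel{R_i}\varphi_i(R_i',R_{-i})$.

\property{Unanimity} If $\sum_j t(R_j)=\Omega$, then $\varphi_i(R)=t(R_i)$ for each $i\in N$.

\property{Equal division guarantee} If $t(R_i)=\frac\Omega n$, then $\varphi_i(R)=\frac\Omega n$.

\property{Equal treatment of equals} If $R_i=R_j$, then agent $i$ is indifferent between $\varphi_i(R)$ and $\varphi_j(R)$.

\vspace{5pt}
The \textbf{menu} of agent $i$ at $R_{-i}$ is $M_i(R_{-i})=\{\varphi_i(R_i,R_{-i}):R_i\in\mathcal D\}$.

\begin{fact}\label{closed}
An agent who cannot gain by misreporting receives a best element of his menu, and his menu is closed.
\end{fact}

\noindent The first part is a restatement of the hypothesis. For the second, if $y$ is in the closure of the menu, then the report $-|x-y|$ must yield $y$.

The \textbf{excess supply} at $R$ and the \textbf{residual} of agent $i$ are
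\[
e(R)=\Omega-\sum_{j\in N}t(R_j)
\qquad\text{and}\qquad
r_i(R_{-i})=\Omega-\sum_{j\neq i}t(R_j)=t(R_i)+e(R).
\]
Under \emph{unanimity}, a nonnegative residual belongs to the agent's menu, because he can report it as his peak. A profile is \textbf{absorbable} if every residual is nonnegative, that is, if $e(R)\geq-\min_j t(R_j)$.

\section{A bound on menus}\label{tools}

A continuous preference with a valley has indifferences, and a rule may resolve them differently at different profiles. To control this, we let agents send sequences of preferences.

A \textbf{probe} is a sequence $\rho=(R^m)$ in $\mathcal D$. It \textbf{selects} $x$ from a nonempty closed set $M\subseteq I$ if $x$ is a cluster point of some sequence $(x^m)$ in which $x^m$ is $R^m$-best in $M$. A \textbf{list} $L=(t;C_1,\dots,C_p)$ consists of nonempty compact intervals $C_l\subseteq I$, possibly singletons, and a point $t\in C_1$. Put $\Lambda=1+\max\{|x-t|:x\in\bigcup_l C_l\}$. We identify $L$ with the probe represented by
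\begin{equation}\label{probe}
u^m(x)=-|x-t|-\min_{1\leq l\leq p}\bigl\{l\Lambda+m\dist(x,C_l)\bigr\},\qquad m\geq2 .
\end{equation}
We have $u^m(x)\leq-|x-t|-\Lambda$, with equality on $C_1$. So every term has peak $t$. No slope of $u^m$ is zero, so every term is in $\mathcal L$.

\begin{lemma}\label{list}
If $C_l$ is the first set of the list $L$ that meets the closed set $M$, then each point that $L$ selects from $M$ is a point of $M\cap C_l$ nearest to $t$.
\end{lemma}
\begin{proof}
Let $x^*$ be a point of $M\cap C_l$ nearest to $t$. Let $x^m$ maximize $u^m$ on $M$, and let $l'$ attain the minimum in \eqref{probe} at $x^m$. Since $u^m(x^m)\geq u^m(x^*)$,
\[
|x^m-t|+l'\Lambda+m\dist(x^m,C_{l'})\leq|x^*-t|+l\Lambda .
\]
As $|x^*-t|<\Lambda$, we have $l'\leq l$. The sets preceding $C_l$ are at a positive distance from $M$, so $l'=l$ for large $m$. Hence $\dist(x^m,C_l)\to0$ and, for large $m$, $|x^m-t|\leq|x^*-t|$.
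\end{proof}

Let $\ulim$ denote the limit along a fixed free ultrafilter on the natural numbers. It assigns to each bounded sequence one of its cluster points, and it commutes with continuous functions. In particular, it preserves equalities, weak inequalities, and membership in closed sets.

Let $\varphi$ be \emph{strategy-proof}. For a sequence $K$ of distinct agents, we define a map $\varphi^K$ under which the agents in $K$ send probes and the others send preferences. Set $\varphi^\emptyset=\varphi$ and, for $i\notin K$ and $\rho_i=(R_i^m)$,
\[
\varphi^{(K,i)}(\rho_K,\rho_i,R_{N\setminus(K\cup\{i\})})=\ulim_m\ \varphi^K(\rho_K,R_i^m,R_{N\setminus(K\cup\{i\})}).
\]
The outcomes of $\varphi^K$ are feasible. By continuity of preferences, no agent outside $K$ can gain by misreporting under $\varphi^K$, so Fact \ref{closed} applies to him. The next lemma is its substitute for the agents in $K$.

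\begin{lemma}\label{pair}
Let $k\in K$ and fix the messages of all other agents. Suppose that $a$ is in the menu of $k$ under $\varphi$ whenever each of their probes is replaced by any one of its terms. Then the pair of amounts that $k$ obtains under $\varphi^K$ with two probes $\rho,\rho'$ lies in the closure of
\[
Z=\{(x,x'):\text{$\rho$ selects $x$ and $\rho'$ selects $x'$ from one closed set containing $a$}\}.
\]
\end{lemma}
\begin{proof}
Write $K=(K_0,k,K_1)$, and replace the probes of the agents in $K_1$ by arbitrary terms. Under $\varphi^{K_0}$, agent $k$ receives a best element of a closed menu. This menu contains $a$, because a report with peak $a$ yields $a$ before the limits are taken. So under $\varphi^{(K_0,k)}$ his pair of amounts is in $Z$. Taking the limits for $K_1$ keeps the pair in the closure of $Z$.
\end{proof}

We now come to the counting argument. Fix $i\in N$ and $a\in I$. A \textbf{test} is a finite sequence $T$ of points of $I$ that ends with $a$. If $a\in A\subseteq I$, let $T[A]$ be the first term of $T$ that belongs to $A$. Given integers $H_j\geq0$ for $j\neq i$, let $G=\prod_{j\neq i}\{0,\dots,H_j\}$, and let $\mathbf 1_S$ be the indicator vector of $S\subseteq N\setminus\{i\}$. In the applications, $g_j$ is the position of agent $j$ along a chain of messages, and $A(g)$ describes the menu of agent $i$.

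\begin{lemma}\label{count}
Let $\eps>0$. Suppose that sets $A(g)\subseteq I$ containing $a$, numbers $x_j(T,g)$, and numbers $d_{j,h}$ satisfy, for all $g\in G$, $j\neq i$, and tests $T,T'$:
\begin{enumerate}[(a)]
\item $T[A(g)]+\sum_{j\neq i}x_j(T,g)$ does not depend on $T$;
\item if $g_j<H_j$, then $x_j(T,g)-x_j(T,g+\mathbf 1_{\{j\}})$ is within $\eps$ of $0$ or of $d_{j,g_j}$;
\item if $g_j=H_j$, then $x_j(T,g)-x_j(T',g)$ is within $\eps$ of $0$ or of $\pm d_{j,g_j}$.
\end{enumerate}
Then there is a set of at most $2^{n^2}$ points such that each element of $A(0)$ is within $n2^n\eps$ of one of them.
\end{lemma}
\begin{proof}
Among the $g\in G$ with $A(g)=A(0)$, fix one with the largest sum of coordinates. Let $J=\{j:g_j<H_j\}$. For each set $B$, define
\[
c(B)=\sum_{S\subseteq J:\ A(g+\mathbf 1_S)=B}(-1)^{|S|}.
\]
Then $|c(B)|\leq2^{n-1}$. By the choice of $g$, only $S=\emptyset$ contributes to $c(A(0))$, so $c(A(0))=1$.

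Let $y\in A(0)$. The family $\mathcal B=\{B:c(B)\neq0,\ y\in B\}$ is finite and nonempty. Let $B^*$ be a member that is minimal by inclusion. For each other $B\in\mathcal B$ pick a point of $B\setminus B^*$, and arrange these points in a sequence $Q$. Consider the tests $T=(Q,y,a)$ and $T'=(Q,a)$. If $y\notin B$, or if $B\in\mathcal B\setminus\{B^*\}$, then $T[B]=T'[B]$. On the other hand, $T[B^*]=y$ and $T'[B^*]=a$. Therefore, using (a),
\begin{align*}
c(B^*)(y-a)&=\sum_B c(B)\bigl(T[B]-T'[B]\bigr)\\
&=-\sum_{j\neq i}\ \sum_{S\subseteq J}(-1)^{|S|}\bigl(x_j(T,g+\mathbf 1_S)-x_j(T',g+\mathbf 1_S)\bigr).
\end{align*}
If $j\notin J$, the inner sum consists of $2^{|J|}$ signed differences of the kind in (c). If $j\in J$, pair each $S\not\ni j$ with $S\cup\{j\}$, separately for $T$ and $T'$. The inner sum then consists of $2^{|J|}$ signed differences of the kind in (b). In both cases it is within $2^{n-1}\eps$ of $m_jd_{j,g_j}$ for some integer $m_j$ with $|m_j|\leq2^{n-1}$.

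Dividing by $c(B^*)$ and adjusting signs, we find that $y$ is within $n2^n\eps$ of a point
\[
a+\frac1c\sum_{j\neq i}m_jd_{j,g_j},\qquad c,m_j\in\mathbb Z,\quad 1\leq c\leq2^{n-1},\quad |m_j|\leq2^{n-1}.
\]
Since $g$ does not depend on $y$, there are at most $2^{n-1}(2^n+1)^{n-1}\leq2^{n^2}$ such points.
\end{proof}

\section{Negative results without efficiency}\label{negative}

\subsection{Unanimity: a residual claimant}

Our main result says that a \emph{strategy-proof} and \emph{unanimous} rule never shares an absorbable imbalance.

\begin{theorem}\label{main}
Let $\varphi$ be a strategy-proof and unanimous rule on a rich domain.
\begin{enumerate}[(i)]
\item At each absorbable profile $R$ with $e(R)\neq0$ there is exactly one agent $s$ such that
\[
\varphi_s(R)=t(R_s)+e(R)\qquad\text{and}\qquad\varphi_j(R)=t(R_j)\ \text{ for each }j\neq s .
\]
Agent $s$ receives this amount whatever he reports.
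\item If $r=r_i(R_{-i})\geq0$, then either $M_i(R_{-i})=\{r\}$ or $M_i(R_{-i})\supseteq[0,\,r+\min_{j\neq i}t(R_j)]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an absorbable $R$ with $e=e(R)\neq0$, and write $t_j=t(R_j)$ and $r_j=t_j+e\in I$. The main task is to show that
\begin{equation}\label{two}
\varphi_j(R)\in\{t_j,r_j\}\quad\text{for each }j\in N.
\end{equation}

For $\theta\in(0,1]$, let $S_j(\theta)$ be the segment with endpoints $t_j$ and $t_j+\theta e$. A list for agent $j$ is \emph{admissible} if it has the form
\[
\bigl(t_j;\,S_j(\theta_j),\{y_1\},\dots,\{y_p\},\{r_j\}\bigr),\qquad \theta_j\in(0,1],\ p\geq0 .
\]
By Lemma \ref{list}, such a list selects exactly one point from a closed set $M\ni r_j$. It is the point of $M\cap S_j(\theta_j)$ nearest to $t_j$ if this intersection is nonempty, and the first of $y_1,\dots,y_p,r_j$ in $M$ otherwise. All terms of an admissible list have peak $t_j$. So, by \emph{unanimity}, as long as each agent $k\neq j$ sends $R_k$ or an admissible list, agent $j$ can obtain $r_j$, and Lemma \ref{pair} applies to him with $a=r_j$.

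Call a sequence $K$ of distinct agents \emph{bad} if there are admissible lists $L_K$ and an agent $i\notin K$ such that
\[
y:=\varphi_i^K(L_K,R_{N\setminus K})\notin\{t_i,r_i\}.
\]
If \eqref{two} fails, the empty sequence is bad. Take a longest bad sequence $K$, with corresponding $L_K$, $i$, and $y$. Let $M$ be the menu of $i$ under $\varphi^K$ at these messages of the others. Then $y,r_i\in M$, and $t_i\notin M$ by Fact \ref{closed}. We show that $M$ is both infinite and finite.

\medskip
\noindent\textbf{Step 1: $M$ is infinite.} We claim that $z_\theta=r_i-\theta e$ is in $M$ for all small $\theta>0$. Otherwise, let $\theta\to0$ along values with $z_\theta\notin M$. By Lemma \ref{list}, some term of the list $(z_\theta;\{z_\theta\},\{y\})$ has all its best elements in $M$ within $\theta$ of $y$. Let $i$ report that term, and let $x^\theta$ be the resulting outcome of $\varphi^K$. Thus $x_i^\theta\to y$.

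When the peak of $i$ is $z_\theta$, the residual of each $j\neq i$ is $t_j+\theta e\in I$. So at every profile that enters the limits defining $x^\theta$, agent $j$ receives an amount at least as good as $t_j+\theta e$. There are two cases.
\begin{itemize}
\item If $j\in K$, then for $\theta\leq\theta_j$ the point $t_j+\theta e$ is in the first set of $L_j$. By \eqref{probe}, for each term of $L_j$, every amount at least as good as this point is within $\theta|e|$ of $t_j$. Hence $|x_j^\theta-t_j|\leq\theta|e|$.
\item If $j\notin K$, then $x_j^\theta\mathrel{R_j}(t_j+\theta e)$. By continuity, every cluster point of $x_j^\theta$ is at least as good as $t_j$, and so equals $t_j$.
\end{itemize}
Thus $x_j^\theta\to t_j$ for each $j\neq i$. Feasibility gives $x_i^\theta\to r_i\neq y$, a contradiction.

\medskip
\noindent\textbf{Step 2: $M$ is finite.} Let $\eps>0$. For each $k\in K$, construct admissible lists $L_k=L_k^0,\dots,L_k^{H_k}$ as follows. First delete $y_p,\dots,y_1$, one at a time and in that order. Then reduce $\theta_k$ repeatedly, shortening the segment by at most $\eps$ each time, until its length is positive and at most $\eps$. Each agent $j\notin K\cup\{i\}$ keeps reporting $R_j$ and has $H_j=0$.

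For $g\in G$, let $M(g)\ni r_i$ be the menu of $i$ under $\varphi^K$ when each $k\in K$ sends $L_k^{g_k}$. Define
\[
A(g)=\begin{cases}M(g)&\text{if }t_i\notin M(g),\\ \{r_i\}&\text{otherwise.}\end{cases}
\]
Then $A(0)=M$. Since $G$ is finite and menus are closed, there is $\theta_i>0$ such that $S_i(\theta_i)$ misses every $M(g)$ that does not contain $t_i$. Take $a=r_i$. Given a test $T=(y_1,\dots,y_p,r_i)$, let $i$ send the admissible list $(t_i;S_i(\theta_i),\{y_1\},\dots,\{y_p\},\{r_i\})$, and let $x(T,g)$ be the outcome of $\varphi^{(K,i)}$. We check the hypotheses of Lemma \ref{count}.

(a) By Lemma \ref{list}, $x_i(T,g)=T[A(g)]$ if $t_i\notin M(g)$. Otherwise, $x_i(T,g)=t_i$ and $T[A(g)]=r_i$ for every $T$. In both cases (a) follows from feasibility.

(b) Let $x$ and $x'$ be the points that two consecutive lists of $k\in K$ select from one closed set containing $r_k$. If the step deletes $y_l$, then $x=x'$ or $(x,x')=(y_l,r_k)$. If the step shortens $S_k(\theta)$, then either $x=x'$, or $x'=r_k$ and $x$ is within $\eps$ of $t_k+\theta e$. So $x-x'$ is within $\eps$ of $0$ or of a number that depends only on the step. This is a closed condition, so Lemma \ref{pair} gives (b).

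(c) If $k\in K$ and $g_k=H_k$, Lemma \ref{pair} shows that $x_k(T,g)$ equals $r_k$ or lies in a fixed segment of length at most $\eps$ with endpoint $t_k$. If $j\notin K\cup\{i\}$, then $x_j(T,g)\in\{t_j,r_j\}$, because the longer sequence $(K,i)$ is not bad. So (c) holds with $d_{j,H_j}=e$ for each $j\neq i$.

By Lemma \ref{count}, $M$ lies within $n2^n\eps$ of a set of at most $2^{n^2}$ points. Since $M$ does not depend on $\eps$, it is finite. This contradicts Step 1 and proves \eqref{two}.

\medskip
\noindent\textbf{Step 3: conclusion.} To prove (ii), suppose that $M_i(R_{-i})$ contains some $y\neq r$ but omits some $z\in[0,r+\min_{j\neq i}t(R_j)]$. Since $r$ is in the menu, $z\neq r$. Choose $R_i\in\mathcal L$ with peak $z$ and $y\mathrel{P_i}r$. The profile $(R_i,R_{-i})$ is absorbable, with excess supply $r-z\neq0$. Yet $i$ receives neither $z$ nor $r$, contradicting \eqref{two}.

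To prove (i), note that by \eqref{two} and feasibility exactly one agent $s$ receives $t_s+e$. His peak is not in his menu, and absorbability gives $t_s\leq r_s+\min_{j\neq s}t_j$. By (ii), his menu is $\{r_s\}$.
\end{proof}

The theorem also binds at profiles where every preference is single-peaked. It is enough that preferences with valleys could have been reported.

\begin{corollary}\label{chore}
Let $\varphi$ be a strategy-proof and unanimous rule on a rich domain. If all peaks are zero, then some agent receives $\Omega$ and has no other option. In particular, $\varphi$ violates the equal division guarantee.
\end{corollary}

\subsection{Fairness: finite menus}

We now give up \emph{unanimity} and keep the \emph{equal division guarantee}. Some trade remains possible.

\begin{example}\label{lots}
For $j\geq2$, let $d_j=2^{-j}\frac\Omega n$, and call $j$ willing if $(\frac\Omega n+d_j)\mathrel{P_j}\frac\Omega n$. Starting from equal division, agent 1 picks the set of willing agents that is best for him, with ties broken in a fixed order, and transfers $d_j$ to each member $j$. This rule is \emph{strategy-proof} and meets the \emph{equal division guarantee}. When all the others are willing, agent 1 has $2^{n-1}$ options. \hfill$\Diamond$
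\end{example}

The next theorem shows that menus of bounded size are the general case. Let $\mathcal V$ be the set of continuous functions on $I$ with a unique maximizer, endowed with the supremum norm. It is a dense $G_\delta$ subset of the space of continuous functions, and hence a Polish space. We regard a rule on $\mathcal C$ as a function on $\mathcal V^n$. A set is \textbf{generic} if it contains a countable intersection of dense open sets.

\begin{theorem}\label{finite}
Let $\varphi$ be a Borel measurable rule on $\mathcal C$ that satisfies strategy-proofness and the equal division guarantee. Then, for each $i\in N$, we have $|M_i(u_{-i})|\leq2^{n^2}$ for all $u_{-i}$ in a generic subset of $\mathcal V^{n-1}$.
\end{theorem}
\begin{proof}
\textbf{Step 1: the generic set.} For rational $q\in I$, let $R^q$ be represented by $-|x-q|$, and let
\[
f_q(u_{-i})=|\varphi_i(R^q,u_{-i})-q|=\dist\bigl(q,M_i(u_{-i})\bigr).
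\]
A real Borel function on a Polish space has a continuous restriction to some generic set \citep[Theorem 8.38]{kechris}. So there is a generic $\Gamma\subseteq\mathcal V^{n-1}$ to which every $f_q$ restricts continuously.

There are dense sets $D_j\subseteq\mathcal V$ with $\prod_{j\neq i}D_j\subseteq\Gamma$. To see this, consider the Polish space of arrays $(v_{j,m})_{j\neq i,\,m\in\mathbb N}$ with entries in $\mathcal V$. The arrays with dense rows form a generic set. For each of the countably many choices of indices $(m_j)$, so do the arrays with $(v_{j,m_j})_{j\neq i}\in\Gamma$. By Baire's theorem some array lies in all these sets, and its rows are the $D_j$.

Suppose that $u_{-i}\in\Gamma$ and that $M_i(u_{-i})$ contains a set $Y$ of $2^{n^2}+1$ points. Let $\eps>0$, and pick a rational $q(y)\in I$ within $\eps$ of each $y\in Y$. There is $\delta>0$ such that
\begin{equation}\label{near}
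f_{q(y)}(v_{-i})\leq2\eps\quad\text{whenever }y\in Y,\ v_{-i}\in\Gamma,\text{ and }\max_{j\neq i}\|v_j-u_j\|\leq\delta .
\end{equation}

\medskip
\noindent\textbf{Step 2: the chains.} Fix $j\neq i$. Cover $I$ by compact intervals $C_1,\dots,C_p$ of length at most $\eps$, chosen and ordered so that there are numbers $\beta_1>\dots>\beta_p$ with $|u_j-\beta_l|\leq\delta/4$ on $C_l$. Let
\[
w^m(x)=\max_l\{\beta_l-m\dist(x,C_l)\}.
\]
By uniform continuity of $u_j$, $\|w^m-u_j\|\leq\delta/2$ for large $m$. Choose $v^m\in D_j$ with $\|v^m-w^m\|\leq1/m$. Discarding finitely many terms gives a probe $\rho_j^0=(v^m)$ whose terms are all within $\delta$ of $u_j$.

Let $C_l$ be the first of these intervals that meets a closed set $M$, and let $x^m$ maximize $v^m$ on $M$. Then $\beta_{l'}-m\dist(x^m,C_{l'})\geq\beta_l-2/m$ for some $l'$. For large $m$ this forces $l'=l$, and so $\dist(x^m,C_l)\to0$. Thus $\rho_j^0$ selects from $M$ only points of $C_l$.

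Set $H_j=p$. For $1\leq h\leq p$, let $\rho_j^h$ be a list with sets $C_1,\dots,C_{p-h},\{\frac\Omega n\}$. Suppose that $\rho_j^h$ and $\rho_j^{h+1}$ select $x$ and $x'$ from one closed set containing $\frac\Omega n$. Then $x$ and $x'$ lie in the same $C_l$, or both equal $\frac\Omega n$, or $x\in C_{p-h}$ and $x'=\frac\Omega n$. So $x-x'$ is within $\eps$ of $0$ or of a number that depends only on $j$ and $h$. The last list always selects $\frac\Omega n$.

\medskip
\noindent\textbf{Step 3: counting.} Let $K$ enumerate $N\setminus\{i\}$, and let $A(g)$ be the menu of $i$ under $\varphi^K$ when each $j$ sends $\rho_j^{g_j}$. By the \emph{equal division guarantee}, $a=\frac\Omega n$ belongs to every menu of every agent. Given a test $T$, let $i$ send the list of singletons formed by its terms, and let $x(T,g)$ be the outcome of $\varphi^{(K,i)}$. By Lemma \ref{list}, $x_i(T,g)=T[A(g)]$, so feasibility gives hypothesis (a) of Lemma \ref{count}. Step 2 and Lemma \ref{pair} give (b) and (c).

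By \eqref{near}, at $g=0$ the report $R^{q(y)}$ gives $i$ an amount within $2\eps$ of $q(y)$. So each $y\in Y$ is within $3\eps$ of a point of $A(0)$. By Lemma \ref{count}, $Y$ lies within $(3+n2^n)\eps$ of a set of at most $2^{n^2}$ points. This is impossible for small $\eps$.
\end{proof}

The rule of Example \ref{lots} is Borel measurable and offers $2^{n-1}$ options on an open set of profiles, so the bound cannot be lowered below that number. Genericity is needed because a rule can exploit exact indifferences.

\begin{example}\label{ties}
Let $n=\Omega=4$ and measure amounts as net trades from equal division. Let $2b$ be agent 1's smallest best net trade in $[0,\frac12]$. Agent 3 is willing if he strictly prefers $-\frac12-b$ to $0$, and agent 4 is willing if he strictly prefers $2b$ to $0$. Agent 2 chooses among no trade, the trade $(0,\frac12+b,-\frac12-b,0)$ if 3 is willing, and the trade $(0,\frac12-b,-\frac12-b,2b)$ if both are willing. His ties are broken toward larger amounts. This rule is \emph{strategy-proof} and meets the \emph{equal division guarantee}.

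Let $R_2^*$, $R_3^*$, and $R_4^*$ be represented by $-|x-\frac12|$, $-x$, and $x$. When $R_{-1}=R_{-1}^*$, replace the outcome by $(2b,\frac12-b,-\frac12-b,0)$. Agents 3 and 4 are unaffected, and agent 2 still gets a best element of the same menu. Both properties are preserved, but $M_1(R_{-1}^*)$ is now an interval. \hfill$\Diamond$
\end{example}

For \emph{equal treatment of equals}, the usual device of replacing preferences one at a time gives a complete answer.

\begin{proposition}\label{ete}
On a rich domain, the only strategy-proof rule that satisfies equal treatment of equals is the one that always selects equal division.
\end{proposition}
\begin{proof}
The constant rule has both properties. Conversely, let $\gamma>0$ be irrational, and let $R^*\in\mathcal L$ be represented by $\max\{x-\frac\Omega n,\gamma(\frac\Omega n-x)\}$. Its unique worst amount is $\frac\Omega n$. Suppose that the outcome differs from equal division at some profile, and take such a profile with as many reports $R^*$ as possible. Every agent with another report gets $\frac\Omega n$, since otherwise, by \emph{strategy-proofness}, he would still avoid $\frac\Omega n$ after switching to $R^*$. The agents reporting $R^*$ have a common utility $c>0$, so each has net trade $c$ or $-c/\gamma$. These net trades add up to zero, which contradicts the irrationality of $\gamma$.
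\end{proof}

\section{Positive results with a residual claimant: capped rules}\label{positive}

Once one agent is made the residual claimant, the others can be offered a common menu, as under the uniform rule. For $\lambda\in I$, let $b_i(\lambda)$ be the smallest $R_i$-best amount in $[0,\lambda]$.

The function $b_i$ is nondecreasing. It is also left-continuous. Indeed, if $\lambda^m\uparrow\lambda$, then $b_i(\lambda^m)$ converges to a point that is at most $b_i(\lambda)$ and, by continuity of $R_i$, is best in $[0,\lambda]$. Hence the maximum in the following definition exists. Fix $s\in N$.

\property{Capped rule, $\boldsymbol{\psi^s}$} For each $R\in\mathcal C^n$, let
\[
\lambda(R)=\max\Bigl\{\lambda\in I:\sum_{j\neq s}b_j(\lambda)\leq\Omega\Bigr\}.
\]
Each $i\neq s$ receives $b_i(\lambda(R))$, and agent $s$ receives the remainder.

\begin{theorem}\label{capped}
Each capped rule $\psi^s$ is strategy-proof and unanimous on $\mathcal C$. At every profile, each agent $i\neq s$ finds his allotment at least as good as $\frac\Omega n$ and as the allotment of any agent $j\neq s$, and no redistribution among the agents other than $s$ is a Pareto improvement.
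\end{theorem}
\begin{proof}
The report of $s$ is ignored. Suppose that $i\neq s$ misreports, the cap becomes $\lambda'$, and he receives $y\leq\lambda'$. For the true preferences,
\[
b_i(y)+\sum_{j\neq i,s}b_j(y)\leq y+\sum_{j\neq i,s}b_j(\lambda')\leq\Omega .
\]
So $y\leq\lambda(R)$, and therefore $b_i(\lambda(R))\mathrel{R_i}y$. This proves \emph{strategy-proofness}. If $\sum_{j\neq s}t(R_j)\leq\Omega$, then $\lambda(R)=\Omega$ and each $j\neq s$ gets his peak. This proves \emph{unanimity}.

Since $b_j(\lambda)\leq\lambda$, we have $\lambda(R)\geq\frac\Omega{n-1}$. So $[0,\lambda(R)]$ contains $\frac\Omega n$ and the allotments of all agents other than $s$, and each $i\neq s$ gets a best point of this interval. Finally, each $i\neq s$ strictly prefers his allotment to every smaller amount, so any redistribution among these agents hurts one of them.
\end{proof}

For $n\geq3$ a capped rule has no dictator: when all preferences are increasing, nobody gets his peak. The next example shows that assuming \emph{non-bossiness} would exclude a rule of this kind.

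\begin{example}
Let $\Omega=10$ and $n=s=3$, and let $R_2$ be increasing. Agent 1's utility rises up to $2$, falls, regains its level at $6$, and rises from there on. The cap is $6$ and the allotment is $(2,6,2)$. If agent 1 instead reports a peak at $2$, the allotment is $(2,8,0)$. \hfill$\Diamond$
\end{example}

\begin{remark}
Capped rules show that Theorem \ref{main} is tight in two respects. First, consider any single-peaked profile with positive peaks that is not absorbable, and let $s$ have a negative residual. Under $\psi^s$, agent $s$ gets $0$ and some other agent also misses his peak. Second, for $n\geq3$ the claimant need not be fixed. We may give agent 1 his peak, let his report determine $s\neq1$, and apply $\psi^s$ to the remaining agents and the remaining amount.
\end{remark}

\begin{remark}
If $s$ is drawn uniformly at random, then at every profile each agent is at least as well off as at equal division with probability at least $1-\frac1n$. No lottery over \emph{strategy-proof} and \emph{unanimous} rules guarantees everyone a higher probability. By Corollary \ref{chore}, when all preferences are decreasing, some agent receives $\Omega$ with probability at least $\frac1n$.
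\end{remark}

\section{Further results}\label{further}

When allotments are net trades or monetary adjustments, they may be negative. Let $I=\mathbb R$, and let $\mathcal C_{\mathbb R}$ be the set of continuous preferences on $\mathbb R$ with a unique peak and bounded upper contour sets. Any agent can now absorb any imbalance.

Following \cite{hm}, call a function $\sigma$ from the profiles with $e(R)\neq0$ to $N$ \textbf{impartial} if $\sigma(R)=i$ is equivalent to $\sigma(R_i',R_{-i})=i$ whenever both are defined. The associated \textbf{residual rule} gives each agent his peak, except that, when $e(R)\neq0$, agent $\sigma(R)$ receives his residual.

\begin{theorem}\label{line}
When allotments range over $\mathbb R$, a rule on $\mathcal C_{\mathbb R}$ is strategy-proof and unanimous if and only if it is the residual rule of an impartial function.
\end{theorem}
\begin{proof}
($\Longleftarrow$) \emph{Unanimity} is clear. Given $R_{-i}$, agent $i$ either gets his peak at every report or gets $r_i(R_{-i})$ at every report. So he cannot gain by misreporting.

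($\Longrightarrow$) The proof of Theorem \ref{main} uses the boundedness of $I$ only to ensure that best elements, cluster points, and the limits defining $\varphi^K$ exist. Best elements exist because upper contour sets are compact. By \emph{unanimity}, each agent always gets an amount at least as good as his residual $r$. For a fixed preference and bounded $r$, such amounts are bounded. For a list, $u^m(x)\geq u^m(r)$ implies $\dist(x,\bigcup_lC_l)\leq2|r-t|+\Lambda$ for every $m$. So the required cluster points and limits exist, and the proof applies to every profile with $e(R)\neq0$. It shows that each menu is $\{r_i(R_{-i})\}$ or $\mathbb R$, and that at each such profile exactly one agent $\sigma(R)$ has a singleton menu. Since an agent's menu does not depend on his report, $\sigma$ is impartial.
\end{proof}

\begin{example}
Let $n=4$, and call an agent high if his peak is positive and low otherwise. If agents 1, 2, and 3 have the same label, select agent 4. Otherwise, select the unique $i\in\{1,2,3\}$ such that $i+1$ is low and $i+2$ is high, with indices modulo 3.\footnote{This cyclic pattern appears in a different context in \cite{bw}.} This function is impartial and selects each agent at some profile. So its residual rule has neither a dictator nor a fixed claimant. \hfill$\Diamond$
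\end{example}

\begin{remark}
Return to nonnegative allotments. The proof of Theorem \ref{finite} uses $\frac\Omega n$ only as an amount that an agent can always secure. The theorem therefore holds with individual endowments $\omega_j$ in its place. Theorems \ref{main} and \ref{finite} also hold for several commodities, on the domain of all continuous preferences with a unique peak on the box $I=[0,\Omega]$. In the statements and proofs, read $|\cdot|$ as the Euclidean norm, take inequalities and minima of amounts coordinatewise, allow compact sets in lists, and cover $I$ by boxes of diameter at most $\eps$.
\end{remark}

\section{Final remarks}\label{final}

Table \ref{summary} collects what \emph{strategy-proofness} implies for continuous preferences with a unique peak.

\begin{table}[ht]
\small\centering
\begin{tabular}{|l|l|c|}
\hline
Additional requirement & Conclusion & Result\\
\hline\hline
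Unanimity & Residual claimant at absorbable profiles & Th. \ref{main}\\ \hline
Unanimity, allotments in $\mathbb R$ & Impartial residual rules (on $\mathcal C_{\mathbb R}$) & Th. \ref{line}\\ \hline
Equal division guarantee, Borel rule & Generically at most $2^{n^2}$ options & Th. \ref{finite}\\ \hline
Equal treatment of equals & Equal division & Prop. \ref{ete}\\ \hline
Unanimity, fairness to $n-1$ agents & Attained by capped rules & Th. \ref{capped}\\ \hline
\end{tabular}
\caption{\emph{Strategy-proof rules without efficiency.}}\label{summary}
\end{table}

Three questions remain open. With nonnegative allotments, we have not described all \emph{strategy-proof} and \emph{unanimous} rules at profiles that are not absorbable. The best bound in Theorem \ref{finite} lies somewhere between $2^{n-1}$ and $2^{n^2}$. Finally, Lemma \ref{count} relies on integer coefficients, so it does not cover random rules other than lotteries over \emph{strategy-proof} rules.

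\end{document}
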